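\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\DeclareMathOperator{\sgn}{sgn}

\title{How Much EVM?\\ The Limits of Incompatibility in a Posted-Price Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study incompatibility between two blockchains without fixing its form. It may combine switching costs, bridging costs, and network effects of any strength on any network. Two firms each post one price, every user buys, and tastes are driven by i.i.d.\ symmetric log-concave shocks. We require that demand be continuous, and that adoption be monotone and treat the chains alike apart from a quality gap. We characterize the resulting demand curves exactly: they are the curves of a market whose only friction is a random cost of setting up a second wallet. It follows that in every price equilibrium, pure or mixed, a developer on an inferior chain earns less than it would by sharing its rival's chain. We then find the best incompatibility for the firm on the superior chain, over all such frictions and all pure price equilibria. Partial incompatibility is optimal below an explicit quality threshold, and the limit of total incompatibility is optimal above it. Finally, in pure equilibria, incompatibility cannot reduce the superior chain's market share if its share under compatibility is at most $2/3$, and this constant is sharp.
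\end{abstract}

\section{Introduction}
A new layer-1 blockchain has to decide how closely to follow the Ethereum Virtual Machine (EVM). The decision is usually described as a yes or no, but it has many parts. A chain can support Ethereum's wallets and not its programming language. It can be easy to bridge to for some assets and hard for others. A user's cost of moving depends on which applications she combines, where she has been before, and where her counterparties are. Incompatibility is therefore a web of frictions, and its shape differs from user to user.

Jia and Yin \cite{JY} analyze the two ends of this range in a two-period Hotelling model, with a switching cost of zero or infinity. They find that an entrant developer joins the dominant chain, that incompatibility lowers profits, and that it makes market shares more responsive to quality. They also find that a compatible chain needs the smaller subsidy to attract the entrant. Their comparison raises two questions:
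\begin{enumerate}
\item What can incompatibility do to demand and prices, whatever form it takes?
\item If a chain could choose among all forms of incompatibility, which should it choose?
\end{enumerate}
We answer both for a duopoly in which each firm posts one price, every user buys, and taste shocks are i.i.d., symmetric and log-concave. We describe users by an \emph{adoption rule} with continuous demand, and impose two conditions. The rule is \emph{monotone}: making a chain more attractive never drives a decision away from it. It is also \emph{neutral}: apart from a quality gap $d$, which can include the advantage of an existing user base, the names of the chains do not matter. Let $s$ be the price the firms charge when they share a chain. Each then earns $s/2$.

Our first result, Theorem~\ref{thm:demand}, is an exact description of the possible demand curves. Take the demand of the firm with the worse offer, and divide it by the demand that firm would have under full compatibility. This ratio can only fall as the offer gets worse. Apart from symmetry and continuity, there is no other restriction. As a result, any admissible web of frictions produces the same demand as one random cost of setting up a second wallet.

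The intuition is that frictions tie decisions together, so that each decision resembles a vote among many tastes. A vote responds more to a common price change than a single voter does, and so demand becomes more elastic. Theorem~\ref{thm:cap} turns this into a bound on every equilibrium, pure or mixed: a firm without a quality lead never sells above $s$ and never earns more than $s/2$. Developers therefore tip to the best chain under every adoption rule.

Why, then, would anyone choose incompatibility? Because it can make a quality lead worth more. Theorem~\ref{thm:opt} computes the supremum of the leader's profit over all adoption rules and pure equilibria. There is an explicit threshold $d^*$, always between $s$ and $4s/3$. Below it the optimum is a partial incompatibility, which we construct. Above it the optimum is the limit of total incompatibility, in which the better offer takes the whole market. Full compatibility is never optimal for a leader.

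The same tools show how a chain attracts adoption, again in pure equilibria. Incompatibility cannot lower the leader's share as long as its share under compatibility is at most $2/3$, and this can fail beyond $2/3$ (Theorem~\ref{thm:share}). With uniform tastes, we find the smallest subsidy that brings the entrant to an inferior chain, and it requires partial incompatibility (Proposition~\ref{prop:subsidy}). Section~\ref{sec:ext} treats congestion, which \cite{JY} leaves open, as well as correlated Gaussian tastes and a logit model in which firms re-price each period.

\paragraph{Literature review}
That incompatibility can intensify competition is known for particular frictions. See \cite{MR,E} for mix-and-match products, \cite{AV} for two products with a shopping cost, and \cite{vW} for switching costs under constant prices. The study of compatibility under network effects goes back to \cite{KS}, and \cite{CZZ,LSSW} treat linear-quadratic users on a social network. With log-concave tastes, Zhou \cite{Z} shows that pure bundling lowers symmetric duopoly prices. Hahn and Kim \cite{HK} and Hurkens, Jeon and Menicucci \cite{HJM} compare compatibility with pure bundling for asymmetric firms. The latter paper, which shows that a sufficiently dominant firm gains from bundling, is the closest to our Theorem~\ref{thm:opt}. These papers fix the form of the friction, whereas we characterize and optimize over the whole class.

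Optimizing over demand curves that lie between two iso-profit curves is an idea we take from Armstrong and Zhou \cite{AZ}, who design consumers' information. Our feasible set is different, and identifying it is the main step. That step is related to Proschan's theorem \cite{P} that averages of i.i.d.\ symmetric log-concave variables are more peaked than a single one, and to Bobkov's isoperimetric results for product measures \cite{B}. Our inequality covers nonlinear rules, holds for every symmetric log-concave law, and compares hazard rates. We prove it by a coupling that reduces it to an inequality of Moore and Shannon \cite{MS}.

Posted prices are a real restriction. When firms re-price, switching costs can raise or lower prices and profits \cite{K,BK,DHR,C}. Our main model contains the same-chain and compatible-chain games of \cite{JY}, but not their two-period lock-in game.

\section{Model Description}
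There are two firms, an incumbent $A$ and an entrant $B$. The incumbent is built on the chain $P_1$. The entrant can build on $P_1$ or on one of finitely many alternative chains.

\paragraph{Blockchain platforms.}
An alternative chain is described by a quality gap $d\in\bbR$ and an adoption rule, defined below. The gap is the chain's advantage over $P_1$ per transaction, including the value of existing user bases. We call $B$ the \emph{leader} and $A$ the \emph{trailing firm} if $d>0$, and conversely if $d<0$.

\paragraph{Firms.}
The firms have zero cost and simultaneously post prices $p_A,p_B\in[0,K]$. The advantage of $B$'s offer is
\[ h=d+p_A-p_B. \]
If $B$'s market share is $G(h)$, the payoffs are $\pi_B=p_BG(h)$ and $\pi_A=p_A(1-G(h))$.

\paragraph{Blockchain users.}
There are $n$ \emph{decisions}, each of which goes to one of the two firms. A decision is one user's choice for one application at one date. There are $m$ taste shocks $\theta=(\theta_1,\dots,\theta_m)$, which measure preference for $B$ and are not observed by the firms. Decision $i$ uses the shock $\theta_{\tau(i)}$. Several decisions may share a shock, so tastes can persist. We write $u=\theta+h\one$ for the vector of tastes net of prices and quality.

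\begin{Assumption}\label{as:taste}
The shocks are i.i.d.\ with a log-concave density $f$ that is symmetric about zero. The price ceiling satisfies $K>s+|d|$, where $s=1/(2f(0))$.
\end{Assumption}

Let $F$ be the distribution function, $\Fb=1-F$, and $(-w,w)$ the interior of the support, with $w\le\infty$. Put $M(z)=\Fb(z)/f(z)$ for $0\le z<w$ and $M(z)=0$ for $z\ge w$. Both $F$ and $\Fb$ are log-concave \cite{BB}. We will use the following facts:
\begin{equation}\label{eq:M}
M \text{ is continuous and nonincreasing},\qquad M(0)=s,\qquad z+M(z)\text{ is nondecreasing}.
\end{equation}
The last holds because $f$ is nonincreasing on $[0,w)$, so that $\Fb(z)\le f(z)(z'-z+M(z'))$ for $z<z'$. It also gives continuity at $w$. In the Hotelling model of \cite{JY}, tastes are uniform on $[-s,s]$ and $M(z)=(s-z)^+$.

\paragraph{Blockchain incompatibility.}
Let $\omega$ collect any randomness independent of $\theta$, such as the network, the sizes of the frictions, the map $\tau$ and the order of moves.

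\begin{Definition}[Adoption rule]\label{def:rule}
An adoption rule is a list of measurable functions $a_i(u,h,\omega)\in\{-1,1\}$, where $a_i=1$ means that decision $i$ goes to $B$, such that:
\begin{enumerate}
\item (Monotonicity) Each $a_i$ is nondecreasing in $u\in\bbR^m$ and in $h$.
\item (Neutrality) For all $h$ and $\omega$, $a_i(-u,-h,\omega)=-a_i(u,h,\omega)$ for Lebesgue-almost every $u$.
\item The demand curve $G(h)=\sum_i\lambda_i\,\bbP\big(a_i(\theta+h\one,h,\omega)=1\big)$ is continuous. Here the $\lambda_i\ge0$ are fixed weights that sum to one.
\end{enumerate}
\end{Definition}

The separate argument $h$ lets users form expectations. If the rule does not use it, continuity is automatic, since $\theta$ has a density. \emph{Full compatibility} is the rule $a_i=\sgn u_{\tau(i)}$, with $\sgn0=1$, and it gives $G=F$. If $B$ builds on $P_1$, then $d=0$ and there is full compatibility. The following are also adoption rules.

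\begin{itemize}
\item \emph{Myopic users.} Decisions are made, and possibly revised, in any finite order by $a_i=\sgn(u_{\tau(i)}+\sum_jc_{ij}a_j)$, where $c_{ij}\ge0$ and $a_j=0$ until decision $j$ is first made. The coefficient $c_{ij}$ is a switching cost if $i$ and $j$ differ in date, a bridging cost if they differ in application, and a network effect if they belong to different users. Both conditions follow by induction.

\item \emph{Coordinated users.} The set $S$ of decisions that go to $B$ is the largest maximizer of $\sum_{i\in S}u_{\tau(i)}-c(S)$, where $c$ is submodular and $c(S)=c(S^c)$. The largest maximizer of a supermodular function is nondecreasing in its parameters \cite{T}. The rule is neutral because the largest and smallest maximizers agree outside finitely many hyperplanes.

\item \emph{Forward-looking users.} A user with switching cost $\sigma$ and discount factor $\delta$ learns a new shock at each date. She chooses $a_t=\sgn(u_t+\delta\Delta_{t+1}(h)+\sigma a_{t-1})$. Here $a_0=0$, $\Delta_{n+1}=0$, and $\Delta_t(h)$ is the mean of $\theta_t+h+\delta\Delta_{t+1}(h)$ clipped to $[-\sigma,\sigma]$. Each $\Delta_t$ is odd, continuous and nondecreasing.

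\item \emph{Aggregate network effects.} With uniform tastes and $0\le\alpha<s$, the compatible chain of \cite{JY} is the rule $a=\sgn(u+\alpha(2G(h)-1))$, where $G(h)$ is $\frac12+\frac{h}{2(s-\alpha)}$ clipped to $[0,1]$.
\end{itemize}
Neutrality means that the market is new: no user is tied to a chain before prices are posted.

\paragraph{Timeline.}
\begin{itemize}
\item Period 0: Firm $B$ selects its chain.
\item Period 1: Both firms post prices.
\item Period 2: The decisions are made according to the adoption rule, possibly over many dates.
\end{itemize}

\begin{Definition}[Equilibrium]
A price equilibrium is a Nash equilibrium of period 1, possibly in mixed strategies. An equilibrium of the full game consists of a price equilibrium for each chain and an optimal choice of chain by $B$.
\end{Definition}

\section{Equilibrium analysis and implications}
We first determine which demand curves are possible. We then bound all price equilibria, find the optimal incompatibility, and study quality and subsidies. Each result is stated after the derivation that proves it. Assumption~\ref{as:taste} holds unless we say otherwise.

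\subsection{What incompatibility can do to demand}
Call $O\subseteq\bbR^m$ \emph{increasing} if $u\in O$ and $u'\ge u$ imply $u'\in O$. Let $O$ be an increasing Borel set with $O\cap(-O)=\emptyset$, and put $g(h)=\bbP(\theta+h\one\in O)$. We compare $g$ with $F$ in two steps.

\paragraph{Binary tastes.}
Let $\cF$ be a family of subsets of $\{1,\dots,m\}$ that is closed under taking supersets and never contains both a set and its complement. Let $S_q$ be a random set containing each index independently with probability $q$, and let $\mu(q)=\bbP(S_q\in\cF)$. Then $\mu(0)=0$ and $\mu(1/2)\le1/2$. We claim that
\begin{equation}\label{eq:binary}
\mu(q)/q\ \text{ is nondecreasing on }(0,1/2].
\end{equation}
We may assume that $\cF$ is nonempty, so $0<\mu<1$ on $(0,1)$. Let $I$ be the expected number of indices whose addition or removal changes whether $S_q\in\cF$. Russo's formula states that $\mu'=I$, and the Poincar\'e inequality on the cube states that $\mu(1-\mu)\le q(1-q)I$ (see \cite[Chapter 8]{OD}). Together they give the Moore--Shannon inequality
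\[ q(1-q)\mu'\ge\mu(1-\mu). \]
Thus $\log\frac{\mu}{1-\mu}-\log\frac q{1-q}$ is nondecreasing. It is at most zero at $q=1/2$, so $\mu\le q$ on $(0,1/2]$. There we get $\mu'/\mu\ge\frac{1-\mu}{q(1-q)}\ge 1/q$, which proves \eqref{eq:binary}.

\paragraph{Log-concave tastes.}
Fix $h<h'\le0$ with $F(h')>0$, and put $q=F(h)$ and $q'=F(h')$. Since $F$ is log-concave, for each $t\ge0$,
\begin{equation}\label{eq:lc}
F(z-t)/F(z)\ \text{ is nondecreasing in $z$ on }\{F>0\}.
\end{equation}
Define nonnegative random variables $R$ and $L$ by
\[ \bbP(R>t)=\frac{F(h'-t)}{F(h')},\qquad \bbP(L>t)=\frac{F(-h'-t)}{F(-h')}. \]
As $h'\le-h'$, \eqref{eq:lc} lets us couple them so that $R\le L$. Take $m$ independent copies $(R_j,L_j)$ of this pair. For a set $S$, let $u(S)$ have coordinate $R_j$ if $j\in S$ and $-L_j$ otherwise.

Given these pairs, the family $\cF=\{S:u(S)\in O\}$ is closed under taking supersets. Moreover, $R_j\le L_j$ gives $u(S^c)\le-u(S)$. If $S$ and $S^c$ were both in $\cF$, then $O$ would contain both $u(S)$ and $-u(S)$, which is impossible. So \eqref{eq:binary} applies to $\cF$.

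Draw $S_q$ and $S_{q'}$ independently of the pairs. The vector $u(S_{q'})$ has exactly the law of $\theta+h'\one$. The vector $u(S_q)$ has independent coordinates, and by \eqref{eq:lc}, for $t\ge0$,
\begin{align*}
\bbP(u_j(S_q)>t)&=F(h)\frac{F(h'-t)}{F(h')}\ge F(h-t)=\bbP(\theta_j+h>t),\\
\bbP(u_j(S_q)<-t)&=F(-h)\frac{F(-h'-t)}{F(-h')}\le F(-h-t)=\bbP(\theta_j+h<-t).
\end{align*}
It therefore stochastically dominates $\theta+h\one$. Averaging \eqref{eq:binary} over the pairs gives
\[ g(h)\le\bbE\,\mu(q)\le\frac q{q'}\,\bbE\,\mu(q')=\frac{F(h)}{F(h')}\,g(h'). \]
This proves the following lemma, which is trivial when $F(h')=0$.

\begin{Lemma}\label{lem:key}
If $O$ is an increasing Borel set with $O\cap(-O)=\emptyset$, then $g(h)F(h')\le g(h')F(h)$ for all $h<h'\le0$.
\end{Lemma}

\paragraph{Adoption rules.}
Take any adoption rule. Monotonicity makes $G$ nondecreasing. Neutrality and the symmetry of $\theta$ give $G(h)+G(-h)=1$.

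Fix $i$, $\omega$ and $h<h'\le0$. Let $U=\{u:a_i(u,h',\omega)=1\}$ and let $O$ be its interior. Both sets are increasing. If $u\in U$, then $u+t\one\in O$ for all $t>0$. So $U\setminus O$ meets each line parallel to $\one$ at most once, and it is a null set. Next, $U\subseteq\{u:a_i(u,0,\omega)=1\}$, so neutrality makes $O\cap(-O)$ null. Being open, it is empty, and Lemma~\ref{lem:key} applies to $O$.

By monotonicity in $h$, decision $i$ goes to $B$ with probability at most $g(h)$ at $h$. At $h'$ this probability equals $g(h')$. Averaging over $i$ and $\omega$, we obtain
\begin{equation}\label{eq:hazard}
G(h)F(h')\le G(h')F(h)\qquad\text{for }h<h'\le0.
\end{equation}
Hence $G(-z)=0$ for $z\ge w$. On $[0,w)$, the ratio $r(z)=G(-z)/\Fb(z)$ is continuous and nonincreasing, with $r(0)=1$.

\paragraph{The second-wallet market.}
We now show that every such $r$ occurs. Consider a user with one decision. She sees $h$ and a set-up cost $\kappa$ before she learns her taste. She can commit to one chain for free, or pay $\kappa$ for a second wallet and choose after learning her taste. The second wallet is worth $v(|h|)$, where $v(z)=\bbE(\theta_1-z)^+$ decreases strictly on $[0,w]$ to $v(w)=0$. For $0\le\kappa<v(0)$, her optimal choice is
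\[ a(u,h,\kappa)=\begin{cases}\sgn u,&\kappa<v(|h|),\\ \sgn h,&\text{otherwise.}\end{cases} \]
This is monotone and neutral. Given $r$, choose a random $Z\in(0,w]$ with $\bbP(Z>z)=r(z)$ for $z<w$, and put $\kappa=v(Z)$. Then $G(-z)=r(z)\Fb(z)$, and $G$ is continuous. We have proved our first main result.

\begin{Theorem}\label{thm:demand}
For a function $G:\bbR\to[0,1]$, the following are equivalent:
\begin{enumerate}
\item $G$ is the demand curve of an adoption rule.
\item $G(h)+G(-h)=1$ for all $h$, $G(-z)=0$ for $z\ge w$, and $G(-z)/\Fb(z)$ is continuous and nonincreasing on $[0,w)$.
\item $G$ is continuous, and is the demand curve of the second-wallet market for some distribution of set-up costs on $[0,v(0))$.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:demand}.}
(1) Relative to full compatibility, the firm with the worse offer has weakly fewer users and weakly more elastic demand. This does not depend on the number of users, applications or dates, or on the size of the frictions.

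(2) The breadth of the class is not an artifact of letting rules depend on $h$. Take coordinated users with $n$ independent tastes, and let $c(S)=n\kappa$ unless $S$ or $S^c$ is empty, in which case $c(S)=0$. By the law of large numbers, their demand converges to that of the second-wallet market as $n\to\infty$.

(3) Some condition on tastes is needed. Take a myopic user with two independent tastes, a continuous symmetric density, and switching cost $\sigma$. Her second decision goes to $B$ with probability $F(h)F(h+\sigma)+F(-h)F(h-\sigma)$. The slope at zero is $f(0)+f(\sigma)-2f(0)\Fb(\sigma)$. With power-law tails and large $\sigma$ this is below $f(0)$, so \eqref{eq:hazard} fails.

\subsection{Prices and the choice of blockchain}\label{sec:cap}
Payoffs are continuous and prices lie in a compact interval, so a mixed price equilibrium exists \cite{G}. Fix one. Exchanging names if necessary, let $d\ge0$. We use the \emph{net prices} $p=p_A$ and $b=p_B-d$, so that $h=p-b$.

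\paragraph{The gain from a price cut.}
Since $M\le s$, \eqref{eq:hazard} implies
\begin{equation}\label{eq:exp}
G(h')\ge e^{(h'-h)/s}\,G(h)\qquad\text{for }h\le h'\le0.
\end{equation}
We deduce that
\begin{equation}\label{eq:cut}
G(h+\varepsilon)\ge(2-e^{-\varepsilon/s})\,G(h)\qquad\text{for }h\le0,\ \varepsilon>0.
\end{equation}
If $t=h+\varepsilon\le0$, this follows from $e^{\varepsilon/s}\ge2-e^{-\varepsilon/s}$. If $t\in(0,\varepsilon]$, then \eqref{eq:exp} and symmetry give $2G(t)\ge2-e^{-t/s}$ and $2G(h)\le e^{(t-\varepsilon)/s}$. These imply \eqref{eq:cut}, because $(2-e^{-t/s})e^{-t/s}$ decreases in $t\ge0$.

\paragraph{Prices.}
We have $\pi_B>0$, because a small positive price gives $B$ a positive share. Suppose first that $\pi_A=0$. Then $b\le0$ almost surely, since otherwise $A$ would profit from a small positive price. So $p_B\le d$, and $A$ makes no sale at a positive price.

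Suppose now that $\pi_A>0$. Consider the highest net price in the two supports, and a firm whose support contains it. Let $P$ be the corresponding posted price. By continuity $P$ is a best response, so it brings an expected share $D>0$. At this price the firm's offer is never better than its rival's. By \eqref{eq:cut}, a cut of $\varepsilon$ earns at least $(P-\varepsilon)(2-e^{-\varepsilon/s})D$. This exceeds $PD$ for small $\varepsilon$ unless
\begin{equation}\label{eq:top}
P\le s.
\end{equation}
Net prices do not exceed posted prices. Hence $p\le s$ and $b\le s$ almost surely.

\paragraph{Profits.}
Still assuming $\pi_A>0$, let $x$ be $A$'s expected share. Each price $p$ in its support brings the share $\pi_A/p$, so $x=\pi_A\bbE[1/p]$. Suppose $B$ deviates to the posted price $p'+d$, where $p'$ is an independent copy of $p$. By symmetry its expected share is $1/2$. Since no deviation is profitable, its share at each $p'$ is at most $\pi_B/(p'+d)$. Using $p\le s$ and then $\pi_B\le(s+d)(1-x)$, we get
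\[ \frac12\le\pi_B\,\bbE\Big[\frac1{p+d}\Big]\le\pi_B\,\frac{s}{s+d}\,\bbE\Big[\frac1p\Big]\le\frac{s\,x(1-x)}{\pi_A}. \]
Thus $\pi_A\le2sx(1-x)\le s/2$. If $d>0$, equality requires $p=s$ almost surely in the second inequality, and then $p_B=s+d$ almost surely in the third. But then $B$ has the highest net price and violates \eqref{eq:top}. We summarize as follows.

\begin{Theorem}\label{thm:cap}
For every adoption rule and every $d$, a price equilibrium exists. In every price equilibrium, pure or mixed:
\begin{enumerate}
\item The trailing firm (each firm, if $d=0$) almost surely makes no sale at a price above $s$. The leader charges at most $s+|d|$.
\item The trailing firm earns strictly less than $s/2$. If $d=0$, each firm earns at most $s/2$.
\end{enumerate}
\end{Theorem}

It remains to solve the game on the shared chain, where $d=0$ and $G=F$. Both profits are positive, so all prices are at most $s$. The slope of $F$ is at most $1/(2s)$, so $F(h-\varepsilon)\ge(1-\varepsilon/s)F(h)$ for $h\ge0$. If the lowest price in the two supports were below $s$, raising it slightly would therefore be profitable. The unique price equilibrium is $(s,s)$, and each firm earns $s/2$.

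\begin{Corollary}\label{cor:tip}
If every alternative chain has $d<0$, then $B$ builds on $P_1$ in every equilibrium of the full game, whatever the adoption rules are.
\end{Corollary}

\paragraph{Implications of Theorem~\ref{thm:cap}.}
Under posted prices, stickiness is no substitute for quality. No monotone, neutral way of tying users to a chain lets a developer there earn more than it would next to its rival, unless the chain is actually better.

\subsection{The optimal degree of incompatibility}\label{sec:opt}
Let $d>0$. Define $V(d)$ as the supremum of the leader's profit over all adoption rules and all their pure price equilibria. Write $T(z)=G(-z)$ for the trailing firm's share when the leader's offer is better by $z$.

\paragraph{Necessary conditions.}
Take a pure equilibrium with net prices $p$ and $b$, gap $h=p-b$, and trailing share $x=T(h)$. If $\pi_A=0$, then $x=0$ and $b<0$, since otherwise continuity gives $A$ a profitable small price. In this case $\pi_B<d$.

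Suppose $\pi_A>0$. Both prices are interior by Theorem~\ref{thm:cap}. Since neither firm gains by moving the gap to a nearby $z$,
\[ 1-\frac{\pi_B}{p_B+h-z}\le T(z)\le\frac{\pi_A}{p+z-h}. \]
The two bounds are smooth and agree at $z=h$. So they are tangent there, $T$ is differentiable at $h$, and $-T'(h)=x/p=(1-x)/p_B$. With $p_B-p=d-h$, this gives
\begin{equation}\label{eq:foc}
p(1-2x)=x(d-h),\qquad \pi_B=\frac{p(1-x)^2}{x}.
\end{equation}
If $h\le0$, then $x\ge1/2$ and the first equation fails. So $h>0$, and Theorem~\ref{thm:demand} yields
\begin{equation}\label{eq:feas}
x\le\Fb(h)<\tfrac12,\qquad p=-T(h)/T'(h)\le M(h).
\end{equation}
Finally, if $b\ge0$, then $A$ can match this net price and take half the market. So $b/2\le px$, which is also true if $b<0$. Equivalently,
\begin{equation}\label{eq:match}
p(1-2x)\le h.
\end{equation}

\paragraph{The upper bound.}
For $x\in(0,1/2)$, define
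\[ \hat h(x)=\frac{d\,x}{1+x},\qquad \hat p(x)=\frac{\hat h(x)}{1-2x},\qquad \varphi(x)=\frac{(1-x)^2}{(1+x)(1-2x)}. \]
The function $\hat p$ increases from $0$ to $\infty$. By \eqref{eq:M}, there is a unique $x^*$ with
\begin{equation}\label{eq:xstar}
\hat p(x^*)=M(\hat h(x^*)).
\end{equation}
Conditions \eqref{eq:foc} and \eqref{eq:match} give $h\ge\hat h(x)$. Then \eqref{eq:foc} and \eqref{eq:feas} give
\begin{equation}\label{eq:two}
p\le\hat p(x),\qquad p\le M(\hat h(x)).
\end{equation}
If $x\le x^*$, the first bound yields $\pi_B\le d\varphi(x)$. If $x>x^*$, the second yields $p\le\hat p(x^*)$. As $(1-x)^2/x$ is decreasing, we then have $\pi_B<d\varphi(x^*)$. Now $\varphi(x)\le1$ exactly when $x\le1/3$, and $\varphi'$ has the sign of $5x-1$. Therefore
\begin{equation}\label{eq:upper}
\pi_B\le d\max\{1,\varphi(x^*)\}.
\end{equation}
If $G$ is log-concave, then $A$'s profit is strictly log-concave in its price wherever it is positive. In that case \eqref{eq:match} is strict, so $p<\hat p(x)$ and \eqref{eq:upper} is strict.

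\paragraph{Reaching the bound.}
Fix $x\in(0,x^*]$. Put $h=\hat h(x)$, $p=\hat p(x)$ and $b=p-h=2px$. Then $p\le M(h)$ and $p_B=b+d=p(1-x)/x$. Define
\begin{equation}\label{eq:design}
T(z)=\begin{cases}\dfrac{b}{2(b+z)},&0\le z\le h,\\[2mm] x\Big(1-\dfrac{z-h}{p}\Big)^+,&z\ge h,\end{cases}
\qquad T(-z)=1-T(z).
\end{equation}
The second piece is the tangent of the first at $h$, cut off at zero. Hence $T$ is convex on $[0,\infty)$, and
\begin{equation}\label{eq:sandwich}
\frac{b-z}{2b}\le T(z)\le\frac b{2(b+z)}\qquad\text{for }z\ge0.
\end{equation}

We first check that $T$ comes from an adoption rule. On $[0,h]$ we have $-T/T'=b+z\le p\le M(z)$. On $[h,h+p)$ we have $-T/T'=p+h-z\le M(h)+h-z\le M(z)$ by \eqref{eq:M}. So $h+p\le w$ and $T/\Fb$ is nonincreasing. Theorem~\ref{thm:demand} provides the rule.

Next, we check that the prices form an equilibrium. Firm $A$ earns $px=b/2$. For $z\ge0$, \eqref{eq:sandwich} shows that the price $b+z$ earns at most $b/2$, and that a price $b-z\ge0$ earns at most $(b-z)(b+z)/(2b)\le b/2$.

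If $B$ moves the gap to $z$, it earns $(p+d-z)(1-T(z))$. On $[0,p+d)$ this is log-concave and has zero derivative at $h$, so it is largest at $h$. At a gap $-z<0$, by \eqref{eq:sandwich} and $b\le p+d$, it earns
\[ (p+d+z)T(z)\le\frac{(p+d+z)\,b}{2(b+z)}\le\frac{p+d}2, \]
which is its profit at gap zero. So neither firm has a profitable deviation.

In this equilibrium $\pi_B=d\varphi(x)$. We can take $x=x^*$. We can also let $x\to0$, in which case $\pi_B\to d$ and $h+p\to0$. The demand curve then tends to the step function under which the better offer wins every user. We call this limit \emph{total incompatibility}, since it is also the limit when ever more independent decisions must be placed on a single chain. Finally, $x^*>1/3$ exactly when $\hat p(1/3)<M(\hat h(1/3))$, that is, when $3d/4<M(d/4)$. Since $s-z\le M(z)\le s$, the two sides are equal at a point of $[s,4s/3]$.

\begin{Theorem}\label{thm:opt}
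Let $d^*\in[s,4s/3]$ be the unique solution of $M(d^*/4)=3d^*/4$. Over all adoption rules and pure price equilibria, the following hold:
\begin{enumerate}
\item (Small lead) If $0<d<d^*$, then
\[ V(d)=\frac{d\,(1-x^*)^2}{(1+x^*)(1-2x^*)}>d, \]
where $x^*\in(1/3,1/2)$ solves \eqref{eq:xstar}. It is attained by the demand curve \eqref{eq:design} with $x=x^*$.
\item (Large lead) If $d\ge d^*$, then $V(d)=d$. It is approached by demand curves that tend to total incompatibility.
\item For every $d>0$, a rule with log-concave demand gives the leader strictly less than $V(d)$.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:opt}.}
(1) A firm with a small lead wants frictions that move users its way without provoking a price war. At the optimum its rival is just indifferent between keeping a high price and cutting it to split the market. A firm with a large lead prefers the price war, because it wins it. The change occurs when the accommodated rival's share falls to one third, whatever the taste distribution.

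(2) Part 3 covers full compatibility and pure bundling of any finite number of independent decisions, since sums of independent log-concave variables are log-concave. Neither of the two regimes usually compared attains the optimum.

(3) For uniform tastes, $d^*=s$ and \eqref{eq:xstar} gives $\hat p(x^*)=s/(2(1-x^*))$. With $\rho=(1-x^*)/x^*$, it becomes $2d/s=\rho+1-2/\rho$, so
\begin{equation}\label{eq:rho}
\rho=\frac ds-\frac12+\sqrt{\Big(\frac ds-\frac12\Big)^2+2}.
\end{equation}
At $x=x^*$ the leader earns $s\rho/2$ and the trailing firm earns $s/(2\rho)$. Under full compatibility the leader earns $(3s+d)^2/(18s)$ for $d\le3s$. Thus $V(d)$ exceeds this profit by one eighth at $d=s$ and by one half at $d=3s$.

\subsection{How to attract users and firms}
\paragraph{Offering better features.}
Let $d>0$, and put $\psi(z)=z+(2F(z)-1)/f(z)$, which is strictly increasing on $[0,w)$. Under full compatibility, \eqref{eq:foc} holds with $x=\Fb(h)$ and $p=M(h)$, and reads $\psi(h)=d$. If this has no solution, the leader serves everyone. The trailing share under full compatibility is therefore $x^0=\Fb(h^0)$, where $h^0=\sup\{z\in[0,w):\psi(z)\le d\}$.

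Now take any rule and any pure equilibrium with trailing share $x>1/3$. Put $k=(1-2x)/x\in(0,1)$, and define $z$ by $\Fb(z)=x$. By \eqref{eq:feas}, $h\le z$. By \eqref{eq:M}, the function $t+kM(t)$ is nondecreasing. So \eqref{eq:foc} and \eqref{eq:feas} give
\[ d=h+kp\le h+kM(h)\le z+kM(z)=\psi(z). \]
Hence $h^0\le z$ and $x\le x^0$.

For uniform tastes, $x^0=(3s-d)^+/(6s)$, which is below $1/3$ exactly when $d>s$. In that case $x^*<1/3$, and so
\[ d=s(1-2x^*)\,\frac{1+x^*}{2x^*(1-x^*)}>3s(1-2x^*). \]
This says that $x^*>x^0$. The design \eqref{eq:design} with $x=x^*$ then lowers the leader's share.

\begin{Theorem}\label{thm:share}
Let $d>0$, and let $y^0=1-x^0$ be the leader's share under full compatibility. Under every adoption rule, the leader's share in every pure price equilibrium is at least $\min\{y^0,2/3\}$. With uniform tastes and any $d$ for which $y^0>2/3$, some rule has a pure price equilibrium in which the leader's share is below $y^0$.
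\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:share}.}
The observation of \cite{JY} that incompatibility helps a better chain win users has a general counterpart for moderate leads. For large leads, the leader may prefer to take its advantage as a higher price and leave more users to its rival.

\paragraph{Subsidizing the entrant.}
Let tastes be uniform. A chain that trails by $d>0$ must pay the entrant the difference between $s/2$ and the trailing firm's profit. We maximize that profit, $px$, in the notation of Section~\ref{sec:opt}. If $x\le x^*$, then \eqref{eq:two} gives $px\le\hat p(x^*)x^*=s/(2\rho)$. If $x>x^*$, then $\hat h(x^*)<h<\min\{s,d\}$. By \eqref{eq:foc} and $p\le s-h$,
\[ px=\frac{p^2}{2p+d-h}\le\frac{(s-h)^2}{2(s-h)+d-h}. \]
The logarithmic derivative of the last expression is $-\frac2{s-h}+\frac3{2(s-h)+d-h}<0$. So the expression is below its value at $\hat h(x^*)$, which is $s/(2\rho)$. The design \eqref{eq:design} with $x=x^*$ attains the bound. A log-concave demand curve does not, because there $p<\hat p(x)$ or the profit is zero.

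\begin{Proposition}\label{prop:subsidy}
Suppose tastes are uniform and an alternative chain trails $P_1$ by $d>0$. Over all adoption rules and pure price equilibria, the smallest lump-sum subsidy that makes the entrant willing to join it is $\frac s2(1-1/\rho)$, with $\rho$ given by \eqref{eq:rho}. Every rule with log-concave demand, including full compatibility, requires strictly more.
\end{Proposition}

\paragraph{Implications of Proposition~\ref{prop:subsidy}.}
At $d=s$, the subsidy falls from $5s/18$ under full compatibility to $s/4$. By conceding some users to the incumbent, the inferior chain induces the incumbent to keep its price high. For $d\le s$ the same design is also best for the leader, so the two firms agree on how incompatible to be.

\subsection{Congestion, correlated tastes and re-pricing}\label{sec:ext}
\paragraph{Congestion.}
Let the market consist of a continuum of independent copies of the $n$ decisions. Suppose each transaction incurs a cost of $\gamma>0$ times the aggregate share of its chain, and let $K>s+\gamma+|d|$. On a shared chain this cost cancels. On separate chains, $B$'s share $G_\gamma(h)$ equals $G(z)$, where $z$ solves $z+\gamma(2G(z)-1)=h$. The left side is an odd, continuous, increasing bijection of $\bbR$, so $G_\gamma$ is continuous, nondecreasing and symmetric.

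Take $h<h'\le0$, with corresponding $z<z'\le0$ and shares $0<y\le y'\le1/2$. By \eqref{eq:exp} and $y'-y\le y'\log(y'/y)$,
\[ h'-h=z'-z+2\gamma(y'-y)\le(s+\gamma)\log(y'/y). \]
So $G_\gamma$ satisfies \eqref{eq:exp} with $s+\gamma$ in place of $s$. These are the only properties used to prove Theorem~\ref{thm:cap}. If $G=F$, the slope of $G_\gamma$ is at most $1/(2(s+\gamma))$, so the uniqueness argument before Corollary~\ref{cor:tip} applies too.

\begin{Proposition}
With congestion and separate chains, Theorem~\ref{thm:cap} holds with $s+\gamma$ in place of $s$. If $d=0$, the entrant earns $(s+\gamma)/2$ on a separate, fully compatible chain. This is strictly more than on the shared chain, and at least as much as in any price equilibrium under any other adoption rule.
\end{Proposition}

Congestion thus gives developers a reason to spread over chains of equal quality, but no reason to want those chains to be incompatible.

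\paragraph{Correlated tastes.}
Let $\theta=C\xi$, where $\xi$ is a standard Gaussian vector and $C$ is invertible with rows of unit length. Then $F=\Phi$. Take $O$ as in Lemma~\ref{lem:key}, and let $E_h=\{\xi:C\xi+h\one\in O\}$. The Euclidean $\varepsilon$-neighborhood of $E_h$ lies in $E_{h+\varepsilon}$. The Gaussian isoperimetric inequality \cite{Bo} states that the $\varepsilon$-neighborhood of a set of measure $\Phi(t)$ has measure at least $\Phi(t+\varepsilon)$. Hence $\Phi^{-1}(g(h))-h$ is nondecreasing.

Let $h<h'\le0$ with $g(h')>0$. Since $g(0)\le1/2$, we have $t=\Phi^{-1}(g(h'))\le h'$. By \eqref{eq:lc},
\[ \frac{g(h)}{g(h')}\le\frac{\Phi(t+h-h')}{\Phi(t)}\le\frac{\Phi(h)}{\Phi(h')}. \]
This is Lemma~\ref{lem:key}, the only step in the proofs of our theorems that used independence.

\begin{Proposition}
Theorems~\ref{thm:demand}, \ref{thm:cap}, \ref{thm:opt} and \ref{thm:share} also hold for centered, jointly Gaussian shocks with equal variances and any nonsingular correlation matrix.
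\end{Proposition}

\paragraph{Re-pricing each wallet.}
Histories on a blockchain are public, so firms may condition prices on them. Consider one forward-looking user, $n$ dates and no discounting. At each date the firms see her past choices and set real prices, possibly negative. She privately learns a new, independent standard logistic shock $\theta_t$ and chooses. If she uses $B$ at the set of dates $S$, her payoff before prices is $\sum_{t\in S}(d+\theta_t)-c(S)$. Here $d\ge0$, $c$ is submodular and $c(S)=c(S^c)$. We solve for pure Markov perfect equilibria, with the history of choices as the state, using the standard reduction to a static game \cite{C}.

At a history $a$, let $a^+$ and $a^-$ be the histories that follow a choice of $B$ and of $A$. Let $V_A$ and $V_B$ be the firms' continuation payoffs. Let $W$ be the sum of all three continuation payoffs, so $W=-c$ at terminal histories. Define the margins
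\[ m_A=p_A+V_A(a^-)-V_A(a^+),\qquad m_B=p_B+V_B(a^+)-V_B(a^-). \]
The user chooses $B$ when $\theta_t+\ell+m_A-m_B>0$, where $\ell=d+W(a^+)-W(a^-)$. This is the static logit game with lead $\ell$. Its unique pure equilibrium has $m_A=1/q$ and $m_B=1/(1-q)$, where $B$'s probability of sale $q$ solves $\ell=\log\frac q{1-q}+\frac1{1-q}-\frac1q$. Backward induction therefore gives a unique equilibrium, with
\begin{equation}\label{eq:rec}
V_A(a)=V_A(a^+)+\frac{1-q}q,\qquad W(a)=W(a^-)+\Gamma(\ell),
\end{equation}
where $\Gamma(\ell)=\frac q{1-q}-\log(1-q)-1$. Differentiating,
\[ \Gamma'(\ell)=\frac{q^2(2-q)}{1-q+q^2},\qquad \frac{d\,\Gamma'}{dq}=\frac{q(1-q)(4-q+q^2)}{(1-q+q^2)^2}>0. \]
So $\Gamma'$ is a distribution function. Up to a constant, $W(a)$ is then the average of
\[ \max\{W(a^-),\,W(a^+)+d-t\}-(-t)^+ \]
over $t$ drawn from it. Maximizing over a coordinate preserves supermodularity \cite{T}, and so does averaging. By induction, $W$ is supermodular in $(a,d)$ at each date.

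Hence $D(a,d)=W(a^+)-W(a^-)$ is nondecreasing in $a$ and $d$. By symmetry, $D(-a,0)=-D(a,0)$. If the user has always chosen $B$, then $a\ge-a$, so $D(a,d)\ge D(a,0)\ge0$ and $\ell\ge d$. The term $(1-q)/q$ decreases in $\ell$, and $\ell=d$ at every history when $c=0$. Summing \eqref{eq:rec} along the path on which she always chooses $B$ proves the last result.

\begin{Proposition}
In the logit game with wallet-specific re-pricing, for every horizon and every symmetric submodular friction $c$, the trailing firm (each firm, if $d=0$) earns no more in the unique pure Markov perfect equilibrium than it does when $c=0$.
\end{Proposition}

\section{Conclusion}
In a posted-price duopoly with symmetric log-concave tastes, every monotone and neutral form of incompatibility acts on demand like a random cost of a second wallet. Without congestion or subsidies, it never makes an inferior chain attractive to a developer. It can make a superior chain more valuable: among pure equilibria, a small lead calls for partial incompatibility and a large lead for total incompatibility.

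We have not determined whether mixed equilibria can give the leader more than $V(d)$. Our argument also relies on there being two chains, since it pairs each set of decisions with its complement. Finding the possible demand systems for three or more chains remains open.

\end{document}
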